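# Exact Recovery of Overcomplete Tensor Rings under a Constant Fraction of Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust tensor ring (TR) recovery separates a tensor of low TR-rank from gross errors. Existing guarantees rely on low-rank unfoldings, so for an $n\times n\times n$ tensor they stop at TR-rank $r\approx\sqrt n$. We show that a ring with Gaussian cores can be recovered in polynomial time, together with its cores, for $\sqrt n\le r\le n^{3/4}/\mathrm{polylog}\,n$, where every unfolding has full rank. An adversary who knows the cores may overwrite a constant fraction of every slice. Recovery is exact, and any additional dense error is amplified by only an absolute constant. The main tool is an algorithm that finds the hidden basis of the matrix multiplication tensor under arbitrary noise of constant relative Frobenius norm.

**Index Terms**—Tensor ring, robust principal component analysis, overcomplete decomposition, adversarial corruption

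## I. INTRODUCTION

Robust principal component analysis splits a matrix into a low-rank part and a sparse part [1]. Its tensor ring version [2] assumes that the low-rank part is a cyclic contraction of cores [3]. At order three, one observes

$$\mathcal T=\mathcal L+\mathcal S,\qquad \mathcal L_{ijl}=\operatorname{tr}(A_iB_jC_l),$$

where $A_i,B_j,C_l\in\mathbb R^{r\times r}$ for $i,j,l\le n$, and $\mathcal S$ is sparse.

Huang, Liu and Zhu [2] minimize nuclear norms of TR-unfoldings. Their analysis uses one unfolding and gives the guarantee of the matrix case, which requires $r^2\lesssim n/\log^2n$. This raises the question of whether the ring allows recovery beyond what its unfoldings allow. There are two obstacles.

The first is rank. When $r^2\ge n$, the ring is *overcomplete* and its unfoldings have full rank, although its $3nr^2$ parameters can be far fewer than $n^3$. The published decomposition algorithms known to us also stop here. Chen, Li, Li and Zhang [4] treat smoothed symmetric cores with $r=\tilde O(\sqrt n)$ and amplify noise by a power of $r$. The algebraic method of [5] needs $n\ge r^2$.

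The second is the adversary. Guarantees for arbitrary corruption patterns, for matrices [6], [7] and Tucker tensors [8], allow a corrupted fraction that decays as a power of the rank.

We overcome both obstacles. The contributions are as follows.

1) We prove exact recovery of $\mathcal L$ and its cores up to $r=n^{3/4}/\mathrm{polylog}\,n$. The permitted adversarial fraction and the amplification of dense noise are absolute constants.

2) We give a polynomial-time rounding algorithm for the matrix multiplication tensor. Its error is linear in the Frobenius noise and independent of the dimension.

Several ideas come from other problems. Sums of Kronecker squares of slices, and lifts to larger tensor networks, are used in CP completion and overcomplete CP decomposition [9]–[11]. Those decomposition methods isolate components from a finite list, whereas a ring has a continuous symmetry. Spectral truncation against Frobenius noise appears in [12]. Alternating a lossy step with an error-reducing step is inspired by [13] and by Kitaev's operator-norm stability theorem for approximate $C^*$-algebras [14]. Our selection test uses operator purity [15], and our trimming rule adapts [7].

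Section II fixes notation, Section III states the guarantees, Section IV gives the algorithms, and Section V concludes. Proofs are in the appendices.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations about tensor rings

A *core* is a list $X=(X_i)$ of real matrices of one size, called its slices. Transposition and multiplication by matrices act slice by slice. Write $XY$ for the block matrix $(X_iY_j)_{ij}$, and put

$$[X,Y,Z]_{ijl}=\operatorname{tr}(X_iY_jZ_l),\qquad X\cdot Y=\sum_iX_i^TY_i .$$

Vectorization is by rows, and $\omega=\operatorname{vec}I$ in the appropriate dimension. The realignment $\mathscr R$ is the permutation of entries with $\mathscr R(\operatorname{vec}M\operatorname{vec}(N)^T)=M\otimes N$. It is an involution. Define

$$G_X=\sum_i\operatorname{vec}X_i\operatorname{vec}(X_i)^T,\qquad \Phi_X=\mathscr R(G_X)=\sum_iX_i\otimes X_i .$$

The matrix $D_X$ has rows $\operatorname{vec}(X_i^TX_{i'})$, indexed by $(i,i')$.

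The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. We set $|\cdot|=\|\cdot\|_F/\sqrt r$, $\tau(H)=\operatorname{tr}H/r$, and

$$\|X\|_P^2=\|G_X\|,\qquad \|X\|_L^2=\Big\|\sum_iX_iX_i^T\Big\|,\qquad \|X\|_R^2=\|X\cdot X\| .$$

A subscript $(s)$ denotes the mode-$s$ unfolding, and a subscript $\Gamma$ denotes restriction to $\Gamma$. A set $\Gamma\subset[n]^3$ is *$\alpha$-sparse* if fixing any one index leaves at most $\alpha n^2$ of its elements.

A *Gaussian core* with $n$ slices of size $r\times r$ has independent $N(0,1/(nr))$ entries. Throughout, $\theta=(\theta_1,\theta_2,\theta_3)=(A,B,C)$ consists of independent Gaussian cores and $\mathcal L=[A,B,C]$, so that $\|\mathcal L\|_F\approx1$. Mode indices are taken modulo 3. We assume that $n$ is large and

$$\sqrt n\le r\le n^{3/4}/\log^{C_0}n \tag{1}$$

for a large absolute constant $C_0$. Put $\eta=r^2/n^{3/2}$, so that $n^{-1/2}\le r/n\le\eta$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides absolute powers of $\log n$. All $o(1)$ terms are uniform once the constant parameters are fixed.

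A triple $(g_{s-1}^{-1}\theta_sg_s)_{s=1}^3$ also represents $\mathcal L$. We call it *admissible* if $\|g_s^Tg_s-I\|\le1/\log n$ for all $s$.

The matrix multiplication tensor is the trilinear form

$$\mathsf m(x,y,z)=r^{-1/2}\operatorname{tr}(xyz)$$

on $r\times r$ matrices. It satisfies $\mathsf m_{(s)}\mathsf m_{(s)}^T=I$ and $\|\mathsf m\|_F=r$.

Finally, $\Psi_{AA'}$ is the core whose slice $(b,c)$ has $(i,i')$ entry $\sqrt r\,(A_i^TA'_{i'})_{bc}$. We also view it as a matrix whose $r^2$ columns are its vectorized slices.

### B. Preliminaries

Let $\mathfrak E(p,q)$ be the set of cores $Z$ for which some $G\succeq G_Z$ satisfies $\|\mathscr R(G-pI)\|\le q$. It is convex and, by a Schur complement, has a semidefinite description. With $q_0=n^{-1/2}\eta^{-1/4}$, define

$$\mathfrak K=\Big\{X\in\mathfrak E(2/r,q_0):\ \max_i\|X_i\|\le4/\sqrt n,\ \ \|X\|_P\le4\sqrt{r/n}\Big\}.$$

A triple in $\mathfrak K^3$ is *$\epsilon$-accurate* if it is within $\epsilon$ of an admissible triple in the norm $|\cdot|$.

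**Lemma 1** (Deterministic bounds).

(a) If $Z\in\mathfrak E(p,q)$, then
$$\|[X,Y,Z]\|_F^2\le p\|XY\|_F^2+q\|X\|_P\|X\|_F\|Y\|_P\|Y\|_F .$$
In particular, if $Z\in\mathfrak K$ and $\|X\|_P,\|Y\|_P=O(\sqrt{r/n})$, then
$$\|[X,Y,Z]\|_F^2\le2|XY|^2+o(1)|X||Y|. \tag{2}$$
Here $|XY|\le\min(\|X\|_R|Y|,\ |X|\|Y\|_L)$.

(b) The set $\mathfrak K$ is closed under multiplication by contractions on either side. Every $X\in\mathfrak K$ has $\|X\|_L,\|X\|_R\le2$. For orthogonal projectors $P,P'$ of rank at most $k$, it also has $\|PXP'\|_F^2\le2k^2/r+q_0k$.

(c) Let $X,Y,Z\in\mathfrak K$ and let $P$ be an orthogonal projector of rank $k$. Let $\Sigma$ be the matrix $G$ of the core $(X_iPY_j)_{ij}$. Then $\Sigma\preceq\lambda I+H$, where $\lambda=(4k/r+o(1))/r$ and $\|H\|_F\le q_0^2k$. Moreover, $q_0^2k\|G_Z\|_F=o(k/r)$, so
$$\|[XP,Y,Z]\|_F^2\le(4k/r+o(1))|Z|^2+o(k/r).$$

**Lemma 2** (Gaussian cores). Let $A,A',A'',B,C$ be independent Gaussian cores. The following hold with probability $1-n^{-\omega(1)}$.

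(a) $\|A_i\|\le3/\sqrt n$, $\|A\|_P\le3\sqrt{r/n}$, and $\|\Phi_A-\omega\omega^T/r\|=\tilde O(n^{-1/2})$. Consequently, admissible triples lie in $\mathfrak K^3$, and for all $H$,
$$\|A\cdot HA-\tau(H)I\|\le\tilde O(\sqrt{r/n})\|H\|. \tag{3}$$

(b) All singular values of $\Psi_{AA'}$ are $1+o(1)$, and $\|D_A-\omega\omega^T/n\|\le5/\sqrt r$.

(c) $\|[\Psi_{AA'},\Psi_{A'A''},\Psi_{A''A}]-\mathsf m\|_F=o(r)$. Also, $\Psi_{AA'}$ belongs to
$$\mathfrak F_n=\{F\in\mathfrak E(81r^2/n^2,25):\ \|F\|_P\le2,\ \|F\|_L^2\le18r^2/n\}.$$

(d) The slices $L_l=\mathcal L(:,:,l)$ satisfy $\|\sum_lL_l\otimes L_l-r^{-1}D_AD_{B^T}^T\|=o(r^{-2})$.

(e) For all $X,Y$, $\ r\langle\mathcal L,[X,Y,C]\rangle=\langle AB,XY\rangle+o(\|XY\|_*)$.

(f) For all $X,Y$, $\ \|[X,B,C]\|_F=(1+o(1))|X|$ and
$$\langle[X,B,C],[A,Y,C]\rangle=r^{-1}\langle A\cdot X,\ Y^T\cdot B^T\rangle+o(|X||Y|).$$

(g) For fixed $\alpha$, all $X$ and all $\alpha$-sparse $\Gamma$, $\ \|[X,B,C]_\Gamma\|_F=O(\alpha^{1/4})|X|$.

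(h) For each fixed $\delta>0$ there is a constant $\alpha>0$ such that $\|[XP,Y,C]_\Gamma\|_F\le\delta\sqrt{k/r}$ for all $X,Y\in\mathfrak K$, all orthogonal projectors $P$ of rank $k\le\alpha r$, and all $\alpha$-sparse $\Gamma$.

The lemma also applies to cores with between $n/4$ and $n$ slices, each normalized by its own number of slices. We assume it for the boundedly many blocks, transposes and cyclic shifts used below. Its conclusions are unchanged by an *orthogonal gauge change*, meaning $\theta_s\mapsto Q_{s-1}^T\theta_sQ_s$ with orthogonal $Q_s$.

We also use a standard perturbation bound. Suppose that $H^0$ has rank $j$, left singular basis $U^0$ and least nonzero singular value $\lambda$. The top $j$ left singular vectors $U$ of any $H$ satisfy

$$\min_{Q\text{ orthogonal}}\|U-U^0Q\|_F\le3\|H-H^0\|_F/\lambda . \tag{4}$$

Indeed, the rank-$j$ truncation of $H$ is within $2\|H-H^0\|_F$ of $H^0$, which bounds $\|(I-UU^T)H^0\|_F$.

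## III. RECOVERY GUARANTEE FOR OVERCOMPLETE TENSOR RINGS

**Theorem 1** (Robust TR recovery, adversarial model). There are absolute constants $\gamma,C_0>0$ and a randomized algorithm with the following property. Under (1), with probability $1-n^{-\omega(1)}$ over the cores, the guarantee below holds simultaneously for all inputs

$$\mathcal T=\mathcal L+\mathcal S+\mathcal W,\qquad \operatorname{supp}\mathcal S\text{ is }\gamma\text{-sparse},\qquad \|\mathcal W\|_F\le\sigma,\qquad 0<\sigma\le\gamma .$$

Given $\mathcal T$, $r$ and $\sigma$, the algorithm runs in time $\mathrm{poly}(n,\log(1/\sigma))$. With probability at least $1-2^{-n}$ over its own randomness, it returns an $O(\sigma)$-accurate triple $(\hat A,\hat B,\hat C)$, and

$$\|[\hat A,\hat B,\hat C]-\mathcal L\|_F=O(\sigma).$$

The support and values of $\mathcal S$ may depend on the cores, and the values may be arbitrarily large. Missing entries can be counted as corruptions. If $\mathcal W=0$, any $\sigma$ may be used. Recovery is then exact in the usual numerical sense: the cost is polynomial in the number of correct digits.

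A bound on the corruption of each slice is necessary, because overwriting half of a slice makes two values of $A_i$ indistinguishable. The error $O(\sigma)$ is optimal up to a constant, because $\mathcal W$ may be a multiple of $\mathcal L$.

**Corollary 1** (Smaller ranks). Fix $a>0$, and let $n^a\le r<\sqrt n$. If $\mathcal W=0$ and $\operatorname{supp}\mathcal S$ is $(\gamma/2)$-sparse, then $\mathcal L$ can be recovered exactly in polynomial time, with probability $1-n^{-\omega(1)}$.

The main tool requires no randomness in its input.

**Theorem 2** (Rounding matrix multiplication). There is an absolute constant $\varepsilon_*>0$ with the following property. Suppose that

$$\|\mathsf t-\mathsf m(Q_1\cdot,Q_2\cdot,Q_3\cdot)\|_F\le\varepsilon\|\mathsf m\|_F,\qquad\varepsilon\le\varepsilon_*,$$

for unknown orthogonal $r^2\times r^2$ matrices $Q_s$. In time $r^{O(1)}\log(1/\rho)$, with probability at least $1-\rho$, one can find an orthogonal $\hat Q$ such that

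$$\|Q_2\hat Q-R\otimes R'\|_F=O(\varepsilon r)$$

for some orthogonal $r\times r$ matrices $R,R'$.

The factor $R\otimes R'$ is unavoidable, since it extends to a symmetry of $\mathsf m$.

## IV. ROBUST TENSOR RING DECOMPOSITION METHOD

### A. Algorithm for rounding

First project $\mathsf t$, in Frobenius norm, onto the tensors whose three unfoldings have norm at most 1. The state consists of a mode $s$, an integer $k$, and a symmetric matrix $X$ acting on that mode. We always rescale $X$ to have $\|X\|_F=r$, and discard the run if $X=0$. Initially $(s,k,X)=(1,r,I)$.

We describe the steps for $s=1$. The other cases are cyclic shifts. Define $\mathsf u$ by $\mathsf u_{(1)}=X\mathsf t_{(1)}$. To draw a *sample*, cap the singular values of $\mathsf u_{(2)}$ at 2, and contract mode 3 with a standard Gaussian $r\times r$ matrix $G$. This gives a matrix $Z$ with rows in mode 2 and columns in mode 1. For a matrix $S$ acting on mode 2, put
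$$K(S)=\mathsf t_{(3)}(I\otimes S)\mathsf t_{(3)}^T .$$

*1) Split:* Draw independent samples $Z,Z'$. Replace $X$ by whichever of the positive and negative parts of $Z^TZ'+Z'^TZ$ has larger Frobenius norm. Replace $k$ by $\lfloor0.9k\rfloor$.

*2) Clean:* Draw a sample $Z$, and let $X'=K(ZZ^T)^{1/2}$. Move to mode 3 with $X=(X'-\lambda I)_+$, where $\lambda=\|X'\|_F/(2\sqrt{kr})$. Replace $k$ by $\lfloor1.05k\rfloor$.

*3) Read-out:* Alternate Split and Clean until $k=1$. Apply at most two more Clean steps to reach mode 1. Contract modes 1 and 3 of $\mathsf u$ with their top $r$ singular vectors. The orthogonal polar factor of the resulting $r^2\times r^2$ matrix, with rows in mode 2, is a candidate $Q$.

*4) Selection:* Generate $r^{O(1)}\log(1/\rho)$ independent candidates. Return one that minimizes $\|K\circ(\mathrm{Id}-\Pi_Q)\|_F$, where $\Pi_Q$ is the orthogonal projector onto $\{Q(I\otimes y)Q^T:y\in\mathbb R^{r\times r}\}$.

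### B. Algorithm for initialization

We first describe how one core determines the other two. For real $k>0$, let $\mathfrak D_k$ consist of the $nr\times nr$ matrices $XY$, of any inner dimension, such that both $X$ and $Y$ satisfy

$$\|\cdot\|_L\le1,\qquad\|\cdot\|_R\le1,\qquad\|\cdot\|_P\le\sqrt{r/n},\qquad\|\cdot\|_F^2\le k.$$

These are semidefinite constraints on the joint Gram matrix of the rows of the $X_i$ and the columns of the $Y_j$. Thus $\mathfrak D_k$ is convex and symmetric.

Given a tensor $\mathcal V$ and a core $\hat C$, define the linear functional $\ell(XY)=r\langle\mathcal V,[X,Y,\hat C]\rangle$. The *pair estimator* solves

$$\Theta\in\arg\min_{\Theta\in9\mathfrak D_r}\ \max_{\Delta\in\mathfrak D_k}\big(\ell(\Delta)-\langle\Theta,\Delta\rangle\big). \tag{5}$$

Let $U$ be the core whose vertically stacked slices form the top $r$ left singular vectors of $\Theta$.

**Lemma 3.** Suppose that $\|\mathcal V-\mathcal L\|_F\le\nu$, $\hat C\in\mathfrak K$, and $|\hat C-gCh|\le\epsilon$, where $g,h=I+o(1)$ in spectral norm. Then $\max_{\Delta\in\mathfrak D_k}\langle\Theta-AB,\Delta\rangle$ is at most

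$$O(\nu+\epsilon)\sqrt{kr}+o(k). \tag{6}$$

For each fixed $\kappa\in(0,1)$, it is also at most

$$O(\nu+\kappa\epsilon)\sqrt{kr}+O(\kappa^{-4})\,k\sqrt{k/r}+o(k). \tag{7}$$

Initialization has four steps. Put $\nu=\gamma^{1/10}$ and $m=\lfloor n/3\rfloor$, and choose disjoint sets $I_1,I_2,I_3\subset[n]$ of size $m$. All projections are in Frobenius norm.

*1) Clipping:* Obtain $\mathcal V$ by clipping the entries of $\mathcal T$ at $\pm\gamma^{-1/4}n^{-3/2}$.

*2) Lifting:* Put $M_l^s=(n/m)\mathcal V(I_s,I_s,l)$. For each $s$, find $G,W$ with

$$\Big\|G-\sum_l\operatorname{vec}M_l^s\operatorname{vec}(M_l^{s+1})^T\Big\|_*\le\nu,\quad \|r^2\mathscr R(G)-W\|\le\nu,\quad\|W\|_F\le(1+\nu)r. \tag{8}$$

Let $F_s$ be the projection onto $\mathfrak F_m$ of the top $r^2$ left singular vectors of $W$.

*3) Rounding:* Apply Theorem 2 to $[F_1,F_2,F_3]$ with $\rho=2^{-n}$. Rearrange $F_2\hat Q$ to have rows $(i,b)$ and columns $(i',c)$. For $a\le r$, use its $a$-th left singular vector as the entries $\hat A_i(a,b)$, $i\in I_2$. Project this core onto the version of $\mathfrak K$ with $m$ slices.

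*4) Extension:* Apply (5), cyclically shifted and with $k=r$, to this core and $\sqrt{n/m}\,\mathcal V(I_2,:,:)$. Project the factors $U$ and $U^T\Theta$ onto $\mathfrak K$ to obtain $\hat B,\hat C$. Repeat with $\hat C$ and $\mathcal V$ to obtain a full $\hat A$ and a new $\hat B$.

**Lemma 4.** For any fixed $\epsilon_0>0$, initialization returns an $\epsilon_0$-accurate triple with probability at least $1-2^{-n}$, provided that $\gamma$ is a small enough constant.

### C. Algorithm for refinement

An accurate triple can still miss some of the $r$ directions of a bond entirely, and a linearized update need not find them. Each round therefore uses (5) to locate such directions before updating the cores. Let $\hat\theta$ be $\epsilon$-accurate, and put $\hat{\mathcal L}=[\hat\theta_1,\hat\theta_2,\hat\theta_3]$. The parameters $\alpha,\mu,c_2$ are small constants.

*1) Update of $\mathcal V$:* Mark an entry if its absolute residual in $\mathcal T-\hat{\mathcal L}$ is among the $\lfloor\alpha n^2/2\rfloor$ largest in each of its three slices. Let $\mathcal V$ equal $\hat{\mathcal L}$ on marked entries and $\mathcal T$ elsewhere.

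*2) Update of the search region:* Put $\beta=c_2\epsilon$. Apply the three cyclic versions of (5) with $k=\beta^2r$, obtaining $U_1,U_2,U_3$. Multiply each $U_s$ on the right by the orthogonal matrix that minimizes $|U_s-\hat\theta_s|$. Define

$$\mathfrak B(t)=\{X'+X'':\|X'\|_R\le t,\ |X''|\le2\beta\},$$
$$\mathfrak N=\{\vartheta\in\mathfrak K^3:\vartheta_s-U_s\in\mathfrak B(\sqrt\mu)\text{ for all }s\}.$$

*3) Update of the cores:* Put

$$\mathcal G_s(\vartheta)=\tfrac12(\vartheta_s\cdot\vartheta_s-I+U_s\cdot\vartheta_s-\vartheta_s\cdot U_s),$$

keeping only the traceless part when $s=3$. Let
$$\Xi(\vartheta)=\big([\vartheta_1,\vartheta_2,\vartheta_3]-\mathcal V,\ \mathcal G(\vartheta)/\sqrt r\big).$$
Starting anywhere in $\mathfrak N$, perform $O(\log(1/\beta))$ steps of

$$\vartheta\leftarrow\arg\min_{\vartheta'\in\mathfrak N}\|\Xi(\vartheta)+\Xi'(\vartheta)(\vartheta'-\vartheta)\|_F . \tag{9}$$

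**Lemma 5.** We have $\|\hat{\mathcal L}-\mathcal L\|_F=O(\epsilon)$. For each fixed $c_1>0$ there is $\alpha>0$ such that, if $\gamma$ and $\epsilon$ are below suitable constants, Step 1 gives
$$\|\mathcal V-\mathcal L\|_F\le c_1\epsilon/2+2\sigma.$$

**Lemma 6.** There are absolute constants $\mu,c_2,c_1,\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $\|\mathcal V-\mathcal L\|_F\le c_1\epsilon$, Steps 2 and 3 return an $(\epsilon/2)$-accurate triple.

**Algorith 1** (Robust overcomplete TR decomposition)

**Input:** $\mathcal T,r,\sigma$. **Output:** Cores $\hat\theta$.

1. Initialize $\hat\theta$ by Section IV-B, and set $\epsilon=\epsilon_0$.
2. While $\epsilon\ge4\sigma/c_1$, perform one round of Section IV-C and halve $\epsilon$.
3. Return $\hat\theta$.

### D. Algorithmic complexity

The algorithm uses $\mathrm{poly}(n,\log(1/\sigma))$ spectral decompositions and semidefinite programs of polynomial size. Problem (5) becomes such a program after dualizing the inner maximum. We work in real arithmetic and, as is customary, treat these primitives as polynomial-time operations. The feasible sets are bounded, and the estimates tolerate solver errors of size $(\sigma/n)^{O(1)}$.

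## V. CONCLUSION

A Gaussian tensor ring remains efficiently recoverable well after its unfoldings have reached full rank, even with a constant fraction of adversarial corruptions. The result is theoretical: we report no experiments and have not optimized constants or running time. We do not claim that the exponent $3/4$ is optimal. Higher orders and vanishing sampling rates are not covered.

## APPENDIX A: PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Take the constants of Lemma 6. Choose $\alpha$ and decrease $\epsilon_0$ as Lemma 5 requires. Then choose $\gamma$ small enough for Lemmas 4 and 5.

The event in Lemma 2 depends only on the cores. On it, initialization is $\epsilon_0$-accurate with probability at least $1-2^{-n}$. While $\epsilon\ge4\sigma/c_1$, Lemma 5 supplies the hypothesis of Lemma 6, so the error bound halves. The output is $O(\sigma)$-accurate, and Lemma 5 gives the tensor error. ∎

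*Proof of Corollary 1.* Randomly order each mode and cover it by intervals of length $r^2$, letting the last two overlap. After rescaling, each resulting cube is a Gaussian ring satisfying (1) with dimension $r^2$.

Apply Hoeffding's inequality for sampling without replacement to the rows, and then the columns, of each slice. With probability $1-n^{O(1)}e^{-\Omega(r^2)}$, the corruption in every cube is $\gamma$-sparse. Apply Theorem 1 to all cubes and take a union bound. ∎

## APPENDIX B: PROOF OF THEOREM 2

The algorithm is equivariant, so assume $Q_s=I$. After the initial projection, $\mathsf e=\mathsf t-\mathsf m$ still satisfies $\|\mathsf e\|_F\le\varepsilon r$. Index the modes by $(a,b),(b,c),(c,a)$. Below, $c_*$ denotes positive absolute constants.

Call a state *$\delta$-good* if some symmetric $r\times r$ matrix $x$ of rank at most $k$ satisfies

$$\|X-x\otimes I\|_F\le\delta r,\qquad\|X\mathsf e_{(s)}\|_F\le\delta r .$$

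The initial state is $\varepsilon$-good. Consider a $\delta$-good state in mode 1, where $\varepsilon\le\delta$ and $\delta$ is sufficiently small.

*Samples.* Define $\mathsf u^0_{(1)}=(x\otimes I)\mathsf m_{(1)}$. Then $\|\mathsf u-\mathsf u^0\|_F\le2\delta r$, and

$$\mathsf u^0_{(2)}\mathsf u^{0T}_{(2)}=|x|^2I,\qquad 1-\delta\le|x|\le1+\delta .$$

Capping singular values is projection onto a convex set containing $\mathsf u^0$, so it does not increase the error. It also acts as a contraction on mode 2.

Let $Z^0$ be the sample of $\mathsf u^0$ drawn with the same $G$. Up to the order of its indices, $Z^0=r^{-1/2}Gx\otimes I$. We have

$$\mathbb E\|Z-Z^0\|_F^2\le4\delta^2r^2,\quad \mathbb EZZ^T\preceq4I,\quad \mathbb EZ^0Z^{0T}\preceq4I,\quad \mathbb EZ^TZ\preceq X^2 . \tag{10}$$

We use the Carbery–Wright inequality [16] in the following form: a nonnegative polynomial of degree at most four in Gaussian variables is at least $c_*$ times its mean with probability at least $0.99$.

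*Split gives an $O(\delta)$-good state with probability at least $1/6$.* Put $H=Z^TZ'+Z'^TZ$. Its counterpart for $\mathsf u^0$ is

$$H^0=r^{-1}x(G^TG'+G'^TG)x\otimes I .$$

Independence and (10) give $\mathbb E\|H-H^0\|_F^2=O(\delta^2r^2)$ and $\mathbb EH^2\preceq16X^2$. Direct expansion gives $\mathbb E\|H^0\|_F^2\ge2\|x\|_F^4$. Thus, with probability at least $0.97$,

$$\|H-H^0\|_F+\|H\mathsf e_{(1)}\|_F=O(\delta r),\qquad\|H^0\|_F\ge c_*r .$$

Compress $G^TG'+G'^TG$ to a fixed $k$-dimensional space containing the range of $x$. This compression is almost surely nonsingular. By sign symmetry, its number $n_+$ of positive eigenvalues has mean $k/2$.

Work in an orthonormal basis of that space. Changing one pair of corresponding columns of $G,G'$ changes one row and column of the compression. By interlacing, $n_+$ then stays in an interval of length one. The Efron–Stein inequality gives $\operatorname{Var}n_+\le k/4$. Since $k\ge2$, Chebyshev's inequality gives $0.1k\le n_+\le0.9k$ with probability at least $0.21$.

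On this event, both parts $H^0_\pm$ have the form $x'\otimes I$ with $\operatorname{rank}x'\le0.9k$. The claim follows because $\|H_\pm-H^0_\pm\|_F\le\|H-H^0\|_F$, $H_\pm^2\preceq H^2$, and the chosen part has norm at least $\|H\|_F/\sqrt2$.

*Clean gives an $O(\varepsilon)$-good state with probability at least $1/2$.* For $\mathsf m$, the map $K$ becomes

$$K^0(S)=r^{-1}(\operatorname{tr}_bS)\otimes I,$$

where $\operatorname{tr}_b$ is the partial trace over $b$. Hence $K^0(ZZ^T)^{1/2}=y\otimes I$ for some $y\succeq0$, whatever $Z$ is. Likewise, $K^0(Z^0Z^{0T})^{1/2}=y^0\otimes I$, where $\operatorname{rank}y^0\le k$ and $\|y^0\otimes I\|_F=\|Z^0\|_F$.

The Araki–Yamagami inequality [17] states that
$$\|(MM^T)^{1/2}-(NN^T)^{1/2}\|_F\le\sqrt2\,\|M-N\|_F.$$
It gives

$$\|X'-y\otimes I\|_F\le\sqrt2\,\|Z^T\mathsf e_{(2)}\|_F,\qquad \|(y-y^0)\otimes I\|_F\le\sqrt2\,\|Z-Z^0\|_F .$$

Also, $\mathbb EX'^2\preceq4K(I)\preceq4I$. By (10), with probability at least $1/2$,

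$$\|X'-y\otimes I\|_F+\|X'\mathsf e_{(3)}\|_F=O(\varepsilon r),$$
$$\|(y-y^0)\otimes I\|_F=O(\delta r),\qquad \|X'\|_F\ge c_*r .$$

The number of eigenvalues of $y\otimes I$ above $\lambda$ is therefore at most $kr+O(\delta^2r^2/\lambda^2)\le1.05kr$.

The map $M\mapsto(M-\lambda I)_+$ is nonexpansive in Frobenius norm, and it moves $y^0\otimes I$ by at most $\lambda\sqrt{kr}=\|X'\|_F/2$. Thus $\|(X'-\lambda I)_+\|_F\ge\|X'\|_F/2-O(\delta r)$. Together with $(X'-\lambda I)_+^2\preceq X'^2$, this proves the claim, with $x=(y-\lambda I)_+$ before rescaling.

*Read-out.* Each Split and Clean pair multiplies $k$ by at most $0.945$ and resets the error to $O(\varepsilon)$. With probability at least $r^{-O(1)}$, we therefore reach an $O(\varepsilon)$-good state in mode 1 with $k=1$.

In that state, $\mathsf u$ is within $O(\varepsilon r)$ of the tensor whose entry at $((a,b),(b',c),(c',a'))$ is $\pm v_av_{a'}\delta_{bb'}\delta_{cc'}$, for a unit vector $v$. The first and third unfoldings of this tensor have rank $r$, with singular values $\sqrt r$. By (4), their singular bases are recovered with error $O(\varepsilon\sqrt r)$, up to orthogonal matrices. The contracted matrix is thus within $O(\varepsilon r)$ of some orthogonal $R\otimes R'$. Passing to its polar factor at most doubles the error.

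*Selection.* The entries of $K$ are a permutation of those of $\mathsf t_{(1)}^T\mathsf t_{(1)}$, so $\|K-K^0\|_F\le2\varepsilon r$.

For a candidate $Q$, write $Q=\sum_j\lambda_jg_j\otimes h_j$ with orthonormal families $(g_j)$, $(h_j)$ and decreasing $\lambda_j\ge0$. Then $\sum_j\lambda_j^2=r^2$, and
$$\operatorname{tr}_b(Q(I\otimes y)Q^T)=\sum_j\lambda_j^2h_jyh_j^T.$$
Summing over an orthonormal basis of matrices $y$ gives

$$\|K^0\circ(\mathrm{Id}-\Pi_Q)\|_F^2=r^2-r^{-2}\sum_j\lambda_j^4\in[d^2,2d^2].$$

Here $d=(r^2-\lambda_1^2)^{1/2}$ is the distance from $Q$ to the nearest Kronecker product.

If one candidate is good, the selected candidate therefore has $d=O(\varepsilon r)$. A Kronecker product has an orthogonal polar factor $R\otimes R'$, and this is within $2d$ of the selected candidate. Repetition gives the stated probability. ∎

## APPENDIX C: PROOFS OF LEMMAS 3–6

### A. Proof of Lemma 3

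By Lemma 2(a), $AB\in9\mathfrak D_r$. Since $\mathfrak D_k$ is symmetric, it suffices to bound $\ell(XY)-\langle AB,XY\rangle$ for $XY\in\mathfrak D_k$.

Put $Z=\hat C-gCh\in2\mathfrak K$. By (2), replacing $\mathcal V$ by $\mathcal L$ costs $O(\nu\sqrt{kr})$. Since $\|XY\|_*\le k$, Lemma 2(e) gives

$$r\langle\mathcal L,[X,Y,gCh]\rangle=\langle AB,XY\rangle+o(k).$$

It remains to bound $r\langle\mathcal L,[X,Y,Z]\rangle$. By Cauchy–Schwarz,

$$\langle\mathcal L,[X,Y,Z]\rangle^2\le\|Z\|_F^2\sum_l\Big\|\sum_{ij}\mathcal L_{ijl}X_iY_j\Big\|_F^2=\|Z\|_F^2\Big\langle\sum_lL_l\otimes L_l,\ D_XD_{Y^T}^T\Big\rangle .$$

We have $\|D_X\|_F=\|\sum_iX_iX_i^T\|_F\le\sqrt k\|X\|_L$ and $\|\omega^TD_X\|_F=\|X\cdot X\|_F\le\sqrt k$. Lemma 2(b) therefore gives

$$\|D_A^TD_X\|_F\le\sqrt{k/r}\,(5\|X\|_L+r/n).$$

The analogous bound holds for $B^T,Y^T$. By Lemma 2(d), for every core $Z$,

$$r\langle\mathcal L,[X,Y,Z]\rangle\le|Z|\sqrt{kr}\,\big(25\|X\|_L\|Y\|_R+o(1)\big)^{1/2}. \tag{11}$$

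This proves (6).

For (7), let $P$ and $P'$ project onto the eigenspaces of $\sum_iX_iX_i^T$ and $\sum_jY_j^TY_j$, respectively, with eigenvalues above $\kappa^4$. Their ranks are at most $k/\kappa^4$. By (11), the terms containing $(I-P)X$ or $Y(I-P')$ contribute $O(\kappa\epsilon\sqrt{kr})$.

The remaining term is $[PX,YP',Z]=[X,Y,P'ZP]$. Lemma 1(b) gives
$$|P'ZP|=O(\kappa^{-4}k/r)+o(\sqrt{k/r}).$$
Applying (11) once more proves (7). ∎

### B. Proof of Lemma 4

By Lemma 2(a),(f), each slice of $\mathcal L$ has squared norm $O(1/n)$. Its entries above the clipping level thus form an $O(\sqrt\gamma)$-sparse set. By Lemma 2(g), clipping changes $\mathcal L$ by $O(\gamma^{1/8})$. After clipping, the corruptions contribute at most $2\gamma^{1/4}$ and the dense error at most $\sigma$. Hence $\|\mathcal V-\mathcal L\|_F=O(\gamma^{1/8})$.

Let $A^s,B^s$ be the normalized restrictions of $A,B$ to $I_s$. Put

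$$\Psi_s=\Psi_{A^sA^{s+1}},\qquad \Lambda=\Psi_s\Psi_{(B^s)^T(B^{s+1})^T}^T .$$

Comparing entries shows that
$$\mathscr R(\Lambda)=\Psi_{(A^s)^TB^s}\Psi_{(A^{s+1})^TB^{s+1}}^T.$$
By Lemma 2(b), both $\Lambda$ and $\mathscr R(\Lambda)$ have $r^2$ nonzero singular values, all $1+o(1)$.

Let $G^0$ be the sum in (8) formed from $\mathcal L$. It is within $O(\gamma^{1/8})\le\nu$ of the observed sum in nuclear norm. Lemma 2(d) gives $\|r^2\mathscr R(G^0)-\Lambda\|=o(1)$, so $(G^0,\Lambda)$ is feasible. Every feasible pair satisfies

$$\langle W,\Lambda\rangle\ge\langle r^2\mathscr R(G^0),\Lambda\rangle-\nu\|\Lambda\|_*-2\nu r^2\|\mathscr R(\Lambda)\|\ge(1-O(\nu))r^2 .$$

The last constraint in (8) now gives $\|W-\Lambda\|_F=O(\sqrt\nu\,r)$.

The set $\mathfrak F_m$ is convex and invariant under orthogonal mixing of slices. By (4) and Lemma 2(c),
$$\|F_s-\Psi_sQ_s\|_F=O(\sqrt\nu\,r)$$
for orthogonal $Q_s$. Replace the three factors of $[F_1,F_2,F_3]$ one at a time. By Lemma 1(a), each replacement has squared cost $O(\eta^2\nu r^2+\sqrt\nu\,r^2)$. Thus Theorem 2 applies with $\varepsilon=O(\nu^{1/4})$.

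It follows that $F_2\hat Q$ is within $O(\varepsilon r)$ of $\Psi_{A^2R,A^3R'}$. The rearrangement of the latter has entries

$$\sqrt r\sum_a(A_i^2R)_{ab}(A_{i'}^3R')_{ac}.$$

By (3), it has rank $r$ and singular values $(1+o(1))\sqrt r$. By (4), Step 3 gives $|\hat A-R''A^2R|=O(\varepsilon)$ for an orthogonal $R''$. An orthogonal gauge change absorbs $R$ and $R''$.

Finally, consider (5) with $k=r$, given a core of error $\epsilon$. Testing (6) on $\Delta=(\Theta-AB)/18$ gives $|\Theta-AB|^2=O(\nu+\epsilon)$. By (3) and (4), the factors $U,U^T\Theta$ are within $O(\sqrt{\nu+\epsilon})$ of $AQ,Q^TB$ for an orthogonal $Q$. Projection onto $\mathfrak K$ cannot increase these errors.

Applying this twice, as in Step 4, gives an $O(\nu^{1/16})$-accurate triple. ∎

### C. Proof of Lemma 5

Let $\theta^*$ be admissible with $\xi=\hat\theta-\theta^*$ satisfying $|\xi|\le\epsilon$. Each $\xi_s$ lies in $2\mathfrak K$. The error $\mathcal E=\hat{\mathcal L}-\mathcal L$ has three linear terms, three quadratic terms and one cubic term in $\xi$. Lemma 2(f) and (2) give $\|\mathcal E\|_F=O(\epsilon)$.

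Fix a small constant $\delta$. Choose $\alpha\le\delta^4$ so that Lemma 2(h) holds with $\delta^2$, and assume $\epsilon^2\le\alpha\delta^2$. We claim that

$$\|\mathcal E_\Gamma\|_F=O(\delta\epsilon)\quad\text{for every $\alpha$-sparse }\Gamma. \tag{12}$$

In applying Lemma 2, we move the gauge matrices of $\theta^*$ onto the factors $\xi_s$, at constant cost. The linear terms satisfy (12) by Lemma 2(g).

Consider $[\xi_1,\xi_2,\theta_3^*]$ and $[\xi_1,\xi_2,\xi_3]$. Let $P$ project onto the eigenspaces of $\xi_1\cdot\xi_1$ with eigenvalues above $\delta^2$. Its rank satisfies $k/r\le\epsilon^2/\delta^2\le\alpha$. There are three contributions:

- The terms containing $\xi_1(I-P)$ have norm $O(\delta\epsilon)$, by (2).
- The restriction of $[\xi_1P,\xi_2,\theta_3^*]$ to $\Gamma$ has norm $O(\delta^2\sqrt{k/r})=O(\delta\epsilon)$, by Lemma 2(h).
- The tensor $[\xi_1P,\xi_2,\xi_3]$ has norm $O(\delta\epsilon)$, by Lemma 1(c).

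The other quadratic terms are cyclic shifts. This proves (12).

Take $\gamma\le\alpha/12$. The union $\Gamma$ of the marked and corrupted entries is then $\alpha$-sparse. Each unmarked corrupted entry lies in a slice with at least $\alpha n^2/4$ uncorrupted entries of no smaller absolute residual. Charge it to such a slice. Each slice receives at most $\gamma n^2$ charges, so the total squared residual of these entries is at most $12(\gamma/\alpha)\|\mathcal W-\mathcal E\|_F^2$. Therefore

$$\|\mathcal V-\mathcal L\|_F\le\|\mathcal E_\Gamma\|_F+\sigma+\sqrt{12\gamma/\alpha}\,(\sigma+\|\mathcal E\|_F).$$

Choosing $\delta$, and then $\gamma$, small enough proves the lemma. ∎

### D. Proof of Lemma 6

After an orthogonal gauge change, we may assume that the gauge matrices witnessing $\epsilon$-accuracy are $I+o(1)$. We choose $\mu$ and $c_2$ small, then $c_1$ and $\kappa$ much smaller, and finally $\epsilon_0$ smaller still.

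*Step 1: Few directions are missed.* For $k=\beta^2r$, these choices make (7) give

$$\langle\Theta-AB,\Delta\rangle<\mu^3k/18^2\qquad\text{for all }\Delta\in\mathfrak D_k. \tag{13}$$

Suppose that $\Theta-AB$ has $j$ singular values above $\mu$, with left and right singular vectors $V,V'$. Write $\Theta-AB=18XY$ with $XY\in\mathfrak D_r$. Then $V=XM$ and $V'^T=M'Y$ for matrices with $\|M\|,\|M'\|\le18/\mu$. Thus $(\mu/18)^2VV'^T\in\mathfrak D_j$.

If $j\ge k$, multiplying this matrix by $k/j$ gives a member of $\mathfrak D_k$ that violates (13). Hence $j<k$.

By Weyl's inequalities, $(I-UU^T)\Theta$ has at most $j$ singular values above $\mu$. Consequently, $(I-UU^T)AB$ has at most $2j$ singular values above $2\mu$. The nonzero singular values of $AB$ are $1+o(1)$. So all but $2j$ principal angles between the column spaces of $U$ and $A$ have sine at most $3\mu$.

Aligning principal vectors, and arguing cyclically, gives orthogonal $Q_s$ with

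$$U_s-\theta_sQ_s\in\mathfrak B(5\mu).$$

The alignment to $\hat\theta_s$ in the algorithm preserves this form and ensures $|Q_s-I|=O(\mu)$. By (3), $\|(Q_{s-1}^T-I)\theta_s\|_R=O(\mu)$. After another orthogonal gauge change, there are therefore cores $U'_s$ with

$$\|U'_s-\theta_s\|_R=O(\mu),\qquad|U_s-U'_s|\le2\beta. \tag{14}$$

*Step 2: Fixing the gauge.* Define $\tilde{\mathcal G}$ like $\mathcal G$, with $U'$ in place of $U$. For triples $h$ of $r\times r$ matrices with $\operatorname{tr}h_3=0$, put

$$\theta_s(h)=(I+h_{s-1})^{-1}\theta_s(I+h_s).$$

Use the maximum spectral norm on these triples. By (3) and (14), the map $h\mapsto\tilde{\mathcal G}(\theta(h))$ has value $O(\mu)$ at zero. On a ball of radius $O(\mu)$, its derivative is within $O(\mu)$ of

$$h\mapsto(h_1,\ h_2-\tau(h_1)I,\ h_3).$$

This linear map has an inverse of norm at most 2. The contraction mapping theorem gives a zero $h=O(\mu)$. Put $\theta^*=\theta(h)$ and $g_s=I+h_s$.

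The symmetric parts of the equations say that $\theta_s^*\cdot\theta_s^*$ is scalar, and equals $I$ for $s=1,2$. By (3),
$$g_s^Tg_s=\lambda_s\big(I+\tilde O(\sqrt{r/n})\big),$$
and the scalars $\lambda_s$ agree to the same accuracy. Rescaling all $g_s$ by one common scalar shows that $\theta^*$ is admissible. By (14), $\theta^*\in\mathfrak N$ and $\|\Xi(\theta^*)\|_F=O(\beta)$.

*Step 3: Convergence.* Let $J$ be the derivative of $\vartheta\mapsto[\vartheta_1,\vartheta_2,\vartheta_3]$ at $\theta$. Let $N\xi=(\theta_s\cdot\xi_s)_s$, keeping only the traceless part for $s=3$. By Lemma 2(f),

$$\|J\xi\|_F^2=(1+o(1))|\xi|^2+\frac2r\sum_s\langle\theta_s\cdot\xi_s,\ \xi_{s+1}^T\cdot\theta_{s+1}^T\rangle .$$

The last term is $O(|N\xi||\xi|)$ in absolute value. This includes the scalar part of $\theta_3\cdot\xi_3$, which contributes $2\tau(\theta_3\cdot\xi_3)\tau(\theta_1\cdot\xi_1)$. Hence

$$|\xi|=O(\|J\xi\|_F+|N\xi|). \tag{15}$$

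Let $\vartheta,\vartheta'\in\mathfrak N$, and write $\xi=\vartheta-\theta^*$, $\xi'=\vartheta'-\theta^*$. Each core $X$ of these differences lies in $2\mathfrak K\cap2\mathfrak B(\sqrt\mu)$. For any two of them,

$$|XY|+|X\cdot Y|=O(\sqrt\mu\,|Y|+\beta).$$

Expand at $\theta^*$ and apply (2) to all terms containing at least two difference factors. Using also (14) and $h=O(\mu)$, we obtain

$$\Xi(\vartheta)+\Xi'(\vartheta)(\vartheta'-\vartheta)=\big(J\xi',\,N\xi'/\sqrt r\big)+O\big(\sqrt\mu\,(|\xi|+|\xi'|)+\beta\big).$$

Compare the minimizer in (9) with $\vartheta'=\theta^*$. By (15), for small $\mu$, its error satisfies
$$|\xi'|\le|\xi|/2+O(\beta).$$
The set $\mathfrak N$ has diameter $O(1)$, so the final error is $O(\beta)$. This is at most $\epsilon/2$ for small $c_2$. ∎

## APPENDIX D: PROOFS OF LEMMAS 1 AND 2

### A. Proof of Lemma 1

If $Z\in\mathfrak E(p,q)$, we can append slices so that $\Phi_Z=p\omega\omega^T+N$ with $\|N\|\le q$. This only increases the quantities to be bounded.

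(a) Use the relations
$$\|[X,Y,Z]\|_F^2=\operatorname{tr}(\Phi_X\Phi_Y\Phi_Z),\qquad \omega^T\Phi_X\Phi_Y\omega=\|XY\|_F^2,$$
together with $\|\Phi_X\|_F=\|G_X\|_F\le\|X\|_P\|X\|_F$. For (2), note that $q_0r^2/n=\eta^{3/4}$.

(b) For $X\mapsto gXh$, put $M=g\otimes h^T$ and replace the witness $G$ by $MGM^T+p(I-MM^T)$. The realigned remainder becomes $(g\otimes g)N(h\otimes h)$, which proves closure. The norm bounds follow by applying $p\omega\omega^T+N$ to vectorized projectors and using $q_0\sqrt r\le\eta^{1/4}$.

(c) We have $\mathscr R(\Sigma)=\Phi_X(P\otimes P)\Phi_Y$. Append slices to $X$ and $Y$, with remainders $N_1,N_2$ and $p=2/r$. Expanding gives

$$\Sigma\preceq p^2kI+pS_1\otimes I+pI\otimes S_2+\mathscr R\big(N_1(P\otimes P)N_2\big),$$

where $\|S_i\|\le q_0\sqrt k=o(1)$. The last term has Frobenius norm at most $q_0^2k$. Finally, $\|G_Z\|_F=O(r/\sqrt n)$ and $q_0^2r^2/\sqrt n=\sqrt\eta$. ∎

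### B. Proof of Lemma 2

*A Gaussian estimate.* Consider a matrix obtained by summing a product of boundedly many entries of independent standard Gaussian arrays. Each array occurs at most twice, and a product of two entries of one array is centered. Each index ranges freely over at most $n$ values, and occurs in a factor or as a row or column index.

Join two indices if they occur in the same factor. Let $w$ be the product of all index ranges. Let $w_0$ be the least product of ranges of a set of indices meeting every path from a row index to a column index. Then the spectral norm is

$$\tilde O\big(\sqrt{w/w_0}\big) \tag{16}$$

in every moment of order $O(\log^2n)$, and hence with probability $1-n^{-\omega(1)}$.

To see this, write a repeated array as $g=(g'+g'')/\sqrt2$. The identity
$$g_ug_v-\delta_{uv}=2\,\mathbb E[g'_ug''_v\mid g]$$
and Jensen's inequality reduce the claim to independent factors. The iterated noncommutative Khintchine inequality [18, Theorem 2.4] bounds the expected norm, up to logarithms, by the largest coefficient flattening obtained by assigning each factor to the row or column side. Its squared norm is $w$ divided by the ranges of the indices occurring on both sides [18, Proposition 3.4]. Those indices meet every path. Gaussian hypercontractivity gives the higher moments.

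*Applications.* Split each repeated pair into its mean and its centered part. The means give the main terms in (a), (b), (e) and (f). The table lists the centered terms, together with one slice of $\mathcal L$. Its last column restores the normalization of the corresponding statement.

| Use | Product | Rows; columns | $w$ | $w_0\ge$ | Bound, up to logarithms |
|---|---|---|---|---|---|
| $\Phi_A$ | $A_i(a,b)A_i(a',b')$ | $aa';\ bb'$ | $nr^4$ | $r^2$ | $n^{-1/2}$ |
| $\Psi^T\Psi$ | $A_i(a,b)A_i(a,b')$ | $b;\ b'$ | $nr^3$ | $r$ | $n^{-1/2}$ |
| $\Psi^T\Psi$ | $A_i(a,b)A_i(a',b')A'_j(a,c)A'_j(a',c')$ | $bc;\ b'c'$ | $n^2r^6$ | $r^2$ | $r/n$ |
| $L_l$, $l$ fixed | $A_i(a,b)B_j(b,c)C_l(c,a)$ | $i;\ j$ | $n^2r^3$ | $n$ | $1/n$ |
| (e) | $A_i(a',b)B_j(b,c')C_l(c',a')C_l(c,a)$ | $ia;\ jc$ | $n^3r^5$ | $nr$ | $r/n$ |
| (f) | $A_i(a',b')B_j(b,c)C_l(c,a)C_l(c',a')$ | $iab;\ jb'c'$ | $n^3r^6$ | $r^3$ | $\sqrt{r/n}$ |

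Since $r\le n\le r^2$, the six bounds on $w_0$ follow, in order, from these families of paths:

$$\{ab,a'b'\},\quad\{bib'\},\quad\{bib',cjc'\},\quad\{ibj,iacj\},\quad\{ac,ibj,ia'c'j\},\quad\{ib',bj,alc'\}.$$

With standard Gaussian matrix norm bounds, this proves (a), (e), (f) and the first part of (b). The first part of (f) is (b) applied to $\Psi_{B^TC}$.

For the second part of (b), decoupling gives $D_A-\mathbb ED_A=2r^{-1/2}\mathbb E[\Psi_{A'A''}\mid A]$, where now $A=(A'+A'')/\sqrt2$. Apply Jensen's and Markov's inequalities at moment order $\lceil\log^2n\rceil$.

(c) In the trilinear form, each of the three cores occurs twice. Replacing all three pairs by their means gives $\mathsf m$.

A term with $j\in\{1,2,3\}$ centered pairs has $j$ indices of range $n$ and $3+2j$ indices of range $r$. Its coefficient is $n^{-j}r^{-3/2}$. Treating it as a vector in (16), its squared Frobenius norm is
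$$\tilde O\big((r^2/n)^j\big)\le\tilde O(\eta^2r^2).$$

For membership in $\mathfrak F_n$, write $\Psi=\Psi_{AA'}$. Expanding entries gives

$$\|\Psi\|_L^2\le r\|A\|_P^2\|A'\|_L^2,\qquad \Phi_\Psi=rD_{A^T}D_{A'^T}^T .$$

Let $S,S'\preceq(9r/n)I$ be the Gram matrices of the slices of $A,A'$. Insert $I=\omega\omega^T/r+(I-\omega\omega^T/r)$ between the two factors. By (b),
$$\|\Phi_\Psi-\mathscr R(S\otimes S')\|\le25.$$
Thus $G=G_\Psi+(81r^2/n^2)I-S\otimes S'$ is a valid witness.

(d) Conditional on $A,B$, the summands are independent and their sum has mean $r^{-1}D_AD_{B^T}^T$. Symmetrization and the noncommutative Khintchine inequality bound the deviation, in moments and up to logarithms, by $(\sum_l\|L_l\|^4)^{1/2}$. By the table, this is $\tilde O(n^{-3/2})=\tilde O(\eta)r^{-2}$.

For (g) and (h), we use the following consequence of Hölder's inequality. If a centered Gaussian vector $z\in\mathbb R^M$ has coordinate variances at most $v$, then

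$$\mathbb E\max_{\#\Gamma\le\alpha M}\|z_\Gamma\|_2\le(3\alpha)^{1/4}\sqrt{Mv}. \tag{17}$$

(g) Condition on $B$ satisfying (a). For $\|x\|_F=1$, put $z_{jl}=\sqrt r\operatorname{tr}(xB_jC_l)$. Its variances are at most $9/n^2$. Part (a) also gives

$$\sup_{\|y\|_2=1}\Big\|\sum_jy_jB_j\Big\|^2\le1/r+\tilde O(n^{-1/2})=\tilde O(n^{-1/2}).$$

Hence the maximum in (17) is $\tilde O(n^{-3/4})$-Lipschitz in the standardized entries of $C$. Gaussian concentration, over a $1/2$-net of at most $5^{r^2}$ matrices $x$, bounds it by $O(\alpha^{1/4})+\tilde O(\sqrt\eta)$. It is a seminorm in $x$, so the bound extends to all $x$ with a factor of 2. Apply this to each $X_i$ and sum the squares.

(h) Fix $k$. By orthogonal invariance of $\mathfrak K$, take $P$ to be a coordinate projector. The pairs $(XP,PY)$ form a set in dimension $2nrk$, of radius $O(\sqrt{k/r})$ in $|\cdot|$. Choose a net inside this set at precision a small multiple of $\delta\sqrt{k/r}$. Its logarithmic size is $O(nrk\log(2/\delta))$, where we assume $\delta\le1$. By (2), replacing a pair by its net point changes $[XP,Y,C]$ by at most $(\delta/2)\sqrt{k/r}$.

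For a net point, take $\Sigma,\lambda,H$ from Lemma 1(c). Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalues above $2\lambda$. Then $0\preceq\Sigma\Pi\preceq2\Pi H\Pi$, so $\|\Sigma\Pi\|_F\le2q_0^2k$.

Split each $\operatorname{vec}C_l^T$ by $\Pi$ and $I-\Pi$. Whenever $C\in\mathfrak K$, the first part contributes squared norm at most $2q_0^2k\|G_C\|_F=o(k/r)$.

The second part is a Gaussian tensor. Its coordinate variances are $O(k/(n^3r))$, since $\|X_iPY_j\|_F^2=O(k/n^2)$. Its squared Lipschitz constant in the standardized entries of $C$ is at most $2\lambda/(nr)$. By (17) and Gaussian concentration, simultaneously over the net, its restrictions to $\alpha$-sparse sets have norm at most

$$O\Big(\alpha^{1/4}+\sqrt{(\alpha+o(1))\log(2/\delta)}\Big)\sqrt{k/r}.$$

The failure probability is at most $e^{-nrk}$. Choose $\alpha$ small and sum over $k$. ∎
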